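# MINIMAX ROLLOUT REGRET FOR NETWORKED RESTLESS BANDITS WITHOUT FISHER EXCITATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider restless bandits whose $N$ arms interact through a nonlinear link and an unknown graph of in-degree $d$. The existing guarantee is $\widetilde O(T^{2/3})$ regret against an $H$-step rollout oracle. It presupposes Fisher excitation and a localized initial graph estimate. We remove both conditions. For continuously differentiable links with positive slope and exposure-Lipschitz values, *Certified Continuation Probing* (CCP) has leading regret $\widetilde O((Nd)^{1/3}T^{2/3})$, with the minimal slope confined to a lower-order term. The same algorithm attains $\widetilde O(\sqrt{NdT})$ for $H=2$. It also attains $\widetilde O(\sqrt T)$ for every $H$ under a condition on the known rewards and noise. Lower bounds show that the first two rates are minimax optimal up to logarithms. Links with flat regions still admit $\widetilde O(T^{2/3})$ regret, at a combinatorial price that we prove unavoidable. When excitation is available, we obtain the optimal dependence on its strength.

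## 1 Introduction

A restless bandit allocates a limited intervention budget among arms that keep evolving whether or not they are treated. In networked versions, treating one arm also changes the future of others. Anonymous (2026) models this by passing signals through an unknown sparse graph and a possibly saturating link. Each decision is scored by its $H$-step value when a fixed continuation policy $\mu$ takes over afterward.

Their main result, Theorem 5, gives $\widetilde O(T^{2/3})$ regret for the algorithm N-GDOI. The proof goes through graph recovery. It assumes that exploration excites every relevant graph direction, and that a burn-in estimate lies in a region where the loss is suitably curved. The bound becomes vacuous as excitation vanishes, and no lower bound is given.

Standard optimistic analyses do not remove these assumptions. They charge regret to prediction errors at state–action pairs that the learner visits. A rollout value depends on the pairs that $\mu$ would visit, and the learner need never follow $\mu$. This raises the question:

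> *What is the optimal rollout regret when the graph need not be identifiable?*

We answer it by occasionally executing the rollout whose value is in doubt. These probes collect the transitions needed for the decision, even if many graphs remain indistinguishable. There are four contributions.

- **Regret without excitation.** The $T^{2/3}$ rate needs neither excitation nor localization (Theorem 2). For links with positive slope, its coefficient is of order $(Nd)^{1/3}$ and does not involve the minimal slope (Theorem 1).
- **Adaptive faster rates.** Without retuning, CCP has square-root or polylogarithmic regret on broad classes of instances (Corollary 1).
- **A sharper bound under excitation.** We drop localization and improve the coefficient of the earlier theorem (Theorem 3).
- **Lower bounds.** The minimax exponent is $1/2$ for $H=2$ and $2/3$ for $H\ge3$. The leading coefficients are sharp in the regimes of Table 1 (Theorem 4).

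## 2 Problem Formulation

We use the model of Anonymous (2026).

**Arms and interventions.** Arm $i$ has a state $s_i$ in a finite set $\mathcal S_i$ and a bounded real exposure $z_i$. At round $t$ the learner sees $y^t=(s^t,z^t)$ and chooses $a^t\in\mathcal A_M=\{a\in\{0,1\}^N:\|a\|_1\le M\}$, where $1\le M<N$. Let $K=|\mathcal A_M|$.

**Graph and signals.** Arm $i$ emits $x_i=g_i(s_i)+a_i\Delta_i(s_i)\in[0,x_{\max}]$. Column $j$ of the graph $P^\star$ belongs to
$$\mathcal W_j=\{w\in\mathbb R_+^N:\ w_j=0,\ \|w\|_0\le d,\ \|w\|_1\le P_{\max}\}.$$
Write $\mathcal P=\prod_j\mathcal W_j$ and $\|P\|_{1,\infty}=\max_j\|P_{\cdot j}\|_1$.

**Dynamics and rewards.** Exposures follow
$$z_j^{t+1}=f_j(y^t,a^t;P^\star_{\cdot j})+\eta_j^{t+1},\qquad f_j(y,a;w)=\sigma(\alpha z_j+\langle w,x\rangle),$$
with $\alpha\in[0,1)$. The link $\sigma$ is nondecreasing and $L$-Lipschitz on a compact interval $\mathcal I$ containing all its possible arguments. Given the past, the law of $\eta^{t+1}$ is determined by $(y^t,a^t)$. Its coordinates are centered and $\nu$-sub-Gaussian, with $\nu>0$. Each $s_i^{t+1}$ is then drawn independently from a kernel depending on $(s_i^t,a_i^t,z_i^{t+1})$. The mean reward $r(y,a)=\sum_i r_i(s_i,a_i,z_i)$ is bounded. Everything except $P^\star$ is known.

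**Truncated rollout benchmark.** Fix $2\le H\le T$, a discount $\gamma\in(0,1)$ and a Markov policy $\mu$. Let $Q(y,a;P)$ be the expectation of $\sum_{h<H}\gamma^hr(y_h,a_h)$ under $P$, starting from $(y_0,a_0)=(y,a)$ and then following $\mu$. The regret is
$$\mathfrak R_T=\sum_{t<T}\Big[\max_aQ(y^t,a;P^\star)-Q(y^t,a^t;P^\star)\Big].$$
Let $R$ be a known upper bound on $(\sup r-\inf r)\sum_{h<H}\gamma^h$. The constant $R_H$ of Anonymous (2026) is one valid choice.

## 3 The CCP Algorithm

**Prediction-based confidence sets.** Fix $\delta\in(0,1)$ and put
$$b=LP_{\max}x_{\max},\qquad \ell=\log\frac{20NT}{\delta}+d\log\big(1+N\lceil dbT/\nu\rceil\big),\qquad \beta=12\nu^2\ell .$$
With $\mathcal L_{j,t}(w)=\sum_{\tau<t}(z_j^{\tau+1}-f_j(y^\tau,a^\tau;w))^2$, define
$$\mathcal C_{j,t}=\Big\{w\in\mathcal W_j:\mathcal L_{j,t}(w)\le\min_{\mathcal W_j}\mathcal L_{j,t}+\beta\Big\},\qquad \mathcal C_t=\prod_j\mathcal C_{j,t}.$$
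These sets need not shrink to a point.

**Certified planning.** The optimistic value, width and optimistic advantage are
$$U_t(a)=\sup_{P\in\mathcal C_t}Q(y^t,a;P),\qquad W_t(a)=U_t(a)-\inf_{P\in\mathcal C_t}Q(y^t,a;P),$$
$$\Gamma_t(a',a)=\sup_{P\in\mathcal C_t}\,[Q(y^t,a';P)-Q(y^t,a;P)].$$
The planner returns a leader $a^{\rm L}$, a challenger $a^{\rm C}$, a probe action $a^{\rm W}\in\{a^{\rm L},a^{\rm C}\}$ and a certificate $G_t\in[0,R]$. With tolerance $\zeta_t\ge0$, they satisfy
$$\begin{aligned}
&U_t(a^{\rm L})\ge\max_aU_t(a)-\zeta_t,\\
&\max_a\Gamma_t(a,a^{\rm L})-\zeta_t\le G_t\le\Gamma_t(a^{\rm C},a^{\rm L})+\zeta_t,\\
&W_t(a^{\rm W})\ge\max\{W_t(a^{\rm L}),W_t(a^{\rm C})\}-\zeta_t .
\end{aligned}\tag{1}$$
Let $Z_T=\sum_{t<T}\zeta_t$. Exact planning has $Z_T=0$.

**Algorithm 1 (CCP).** A *decision round* is a round at which no probe is under way. At each decision round:

1. Form $\mathcal C_t$ and call the planner.
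2. With probability $G_t/(HR)$, run a *probe*: play $a^{\rm W}$, then follow $\mu$ for $H-2$ rounds.
3. Otherwise play $a^{\rm L}$.

**A variant for flat links.** *Uniform Continuation Probing* (UCP) samples a graph from exponential weights at each decision round. With a fixed probability $p$, it plays a uniformly random action and follows $\mu$ for $H-1$ rounds. Otherwise it plays a $\zeta_t$-optimal action for the sampled graph. Appendix C.6 specifies the weights and $p$.

## 4 Theoretical Analysis

We first control prediction errors on observed transitions, then relate them to rollout values, and finally count the probes. Appendix B states four assumptions, which the results use in different combinations:

1. $Q$ is $C_H$-Lipschitz in the graph.
2. Continuation values are Lipschitz in the mean exposures, with weights $\lambda_j$ summing to $\Lambda$.
3. The slope $\sigma'$ is at least $m>0$ and changes by at most a factor of two over distance $r_0$.
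4. Exploration has Fisher excitation $\kappa$.

Throughout, $C$ denotes universal constants and $\widetilde O$ hides logarithms.

**Adaptive prediction.** Let $u_j(y,a;w)=f_j(y,a;w)-f_j(y,a;P^\star_{\cdot j})$ and $u_j^\tau(w)=u_j(y^\tau,a^\tau;w)$. Note that $|u_j|\le b$.

**Proposition 1 (Confidence sets).** *For any learner, with probability at least $1-\delta/4$, the following hold for all $t\le T$: $P^\star\in\mathcal C_t$, and $\sum_{\tau<t}u_j^\tau(w)^2\le4\beta$ for every $j$ and $w\in\mathcal C_{j,t}$.*

**From prediction error to rollout error.** Only errors along the true rollout affect a value.

**Proposition 2 (Rollout error).** *Under Assumption 2, for all $P,P^\star\in\mathcal P$,*
$$|Q(y,a;P)-Q(y,a;P^\star)|\le\mathbb E\sum_{h=0}^{H-2}\sum_j\lambda_j|u_j(y_h,a_h;P_{\cdot j})|,$$
*where the rollout starts at $(y,a)$ and follows $\mu$ under $P^\star$.*

**Regret without excitation.** Let $\operatorname{gap}(y)$ be the difference between the values $Q(y,\cdot\,;P^\star)$ of the two best actions. Let $n_T(\epsilon)=|\{t<T:\operatorname{gap}(y^t)\le\epsilon\}|$. The bounds involve two quantities, defined exactly in Appendix B:
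$$A=\widetilde O(H\Lambda^2\nu^2Nd),\qquad B=\widetilde O\big(H\Lambda bN[1+\nu^2d/(mr_0)^2]\big).$$

**Theorem 1 (Regret of CCP).** *Under Assumptions 2 and 3, for each fixed $\epsilon>0$, with probability at least $1-\delta$,*
$$\mathfrak R_T\le C\Big[\epsilon\,n_T(3\epsilon)+HR\Big(\frac A{\epsilon^2}+\frac B\epsilon+\ell\Big)+Z_T\Big].\tag{2}$$
*In particular, with probability at least $1-\delta$,*
$$\mathfrak R_T\le\widetilde O\Big((H^2R\Lambda^2\nu^2Nd)^{1/3}\,T^{2/3}+\sqrt{HRBT}+HRd\Big)+CZ_T.\tag{3}$$

CCP does not take $\epsilon$, $\Lambda$, $m$ or $r_0$ as input. Assumption 3 covers the identity, sigmoid and softplus links.

**Corollary 1 (Faster rates).** *Under the same assumptions, each statement below holds for CCP with probability at least $1-2\delta$. We omit the additive term $C(HR\ell+Z_T)$.*

*(a) If $H=2$, then $\mathfrak R_T\le C(\sqrt{AT}+B)$.*

*(b) Suppose the innovations are i.i.d. across arms and rounds, with density at most $\bar p$. Suppose also that, for some $g_0>0$, the activation gains $\chi_i(s_i,z)=r_i(s_i,1,z)-r_i(s_i,0,z)$ satisfy*
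$$|\chi_i(s_i,z)-\chi_i(s_i,z')|\ge(2\alpha L\lambda_i+g_0)|z-z'|.$$
*Then, for every $H$, $\mathfrak R_T\le C\sqrt{\Upsilon HRAT}+\widetilde O(T^{1/4})$. Here $\Upsilon=2\bar p\sum_i|\mathcal S_i|/g_0$, and the last term hides model constants.*

*(c) If $\operatorname{gap}(y)\ge\Delta_0>0$ at all reachable states, then $\mathfrak R_T\le CHR(A/\Delta_0^2+B/\Delta_0)$.*

*(d) Always, $\mathfrak R_T\le C\,C_H\sum_{t<T}\operatorname{diam}_{1,\infty}(\mathcal C_t)$.*

**Remark 1 (Square-root regret).** The earlier $\sqrt T$ guarantee assumes that reward-seeking actions keep exciting the graph. Part (b) instead imposes a condition on known quantities, and it allows the graph to be unidentifiable. Part (d) gives $\sqrt T$ regret whenever the confidence sets happen to contract at rate $t^{-1/2}$.

**Arbitrary saturation.** The next result needs no differentiability and permits flat regions.

**Theorem 2 (Regret of UCP).** *Each bound holds with probability at least $1-\delta$ for the corresponding version of UCP.*

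*(a) Under Assumption 1 alone, $\mathfrak R_T\le\widetilde O\big(R(HKNd)^{1/3}T^{2/3}\big)+Z_T$.*

*(b) Under Assumption 2,*
$$\mathfrak R_T\le\widetilde O\Big(H(R\Lambda^2\nu^2Kd)^{1/3}T^{2/3}+H\sqrt{R\Lambda bKdT}+HRd\Big)+Z_T.$$

Anonymous (2026, Theorem 3) derives Assumption 1 from their regularity conditions alone. Part (a) therefore attains their exponent with both their identifiability and excitation assumptions deleted.

**Remark 2 (Approximate planning).** Suppose the planner uses a graph net of radius $\rho_t$, rollout estimates uniformly accurate to $\varepsilon_{{\rm MC},t}$, and action searches with residual $\varepsilon_{{\rm opt},t}$. Optimizing the estimated quantities gives (1) with $\zeta_t=4C_H\rho_t+4\varepsilon_{{\rm MC},t}+\varepsilon_{{\rm opt},t}$. Any simulation failure probability adds to $\delta$. The $\widetilde O(t^{-1/3})$ accuracies of the earlier theorem give $Z_T=\widetilde O(T^{2/3})$.

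**Fisher excitation without localization.** Let $\widehat P_{\cdot j,t}$ minimize $\|w\|_1$ over $\mathcal C_{j,t}$. Let $n_{\exp}(t)$ count the exploration rounds before $t$.

**Theorem 3 (Graph recovery and regret under excitation).** *Under Assumptions 1 and 4, there is*
$$n_0=\widetilde O\big(d^2L^2x_{\max}^2/\kappa+\nu^2d^3L'^2x_{\max}^4/\kappa^2\big)$$
*such that, with probability at least $1-\delta$, whenever $n_{\exp}(t)\ge n_0$,*
$$\|\widehat P_t-P^\star\|_{1,\infty}\le16\sqrt{\frac{2d\beta}{\kappa\,n_{\exp}(t)}}.\tag{4}$$
*Exploring for a suitable initial period and then playing $\zeta_t$-optimally for $\widehat P_t$ gives*
$$\mathfrak R_T\le\widetilde O\big((RC_H^2\nu^2d^2/\kappa)^{1/3}T^{2/3}+Rn_0\big)+Z_T.$$

The improvement does not come only from tuning. The earlier recovery and regret bounds contain the factor $LB_x/\kappa$, where $B_x\ge\|x\|_1$. Bound (4) replaces it by $1/\sqrt\kappa$, and $\kappa\le L^2B_x^2$ for any nonempty graph.

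**Lower bounds.** One construction gives all three bounds below.

**Theorem 4 (Minimax lower bounds).** *Let $N\ge65M$, $k=\min\{d,M\}$ and $0<6H\Lambda\nu\le R$. For each link described below, there is an environment with bounded noise satisfying Assumptions 1 and 2 with these parameters. For all sufficiently large $T$, every learner has $\sup_{P^\star\in\mathcal P}\mathbb E\mathfrak R_T$ at least $c_{H,\gamma}>0$ times:*

*(a) $(R\Lambda^2\nu^2k^2N/M)^{1/3}T^{2/3}$, if $H\ge3$ and $\sigma$ satisfies Assumption 3 on $[0,P_{\max}]$;*

*(b) $\Lambda\nu k\sqrt{NT/M}$, if $H=2$ and $\sigma$ is as in (a);*

*(c) $\big(R\Lambda^2\nu^2(N/(3M))^k\big)^{1/3}T^{2/3}$, if $H\ge3$ and, for some $u_0\in(0,P_{\max})$, $\sigma$ is constant on $[0,u_0]$ and exceeds $\sigma(0)$ beyond $u_0$.*

*In (a), a random design satisfies the excitation inequality (5). If also $M\ge d$ and $P_{\max}\le r_0$, the bound in (a) is at least a constant times $(RC_H^2\nu^2d^2/\kappa)^{1/3}T^{2/3}$.*

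**Table 1: Leading terms for fixed $H$ and $\gamma$, up to logarithms.**

| Setting | Upper bound | Matching lower bound |
|---|---|---|
| Excitation and localization (Anonymous, 2026) | $(R_H+C_Hd\nu LB_x/\kappa)T^{2/3}$ | none given |
| Excitation, $H\ge3$ | $(RC_H^2\nu^2d^2/\kappa)^{1/3}T^{2/3}$ | $M\ge d$ |
| No excitation, positive slope, $H\ge3$ | $(R\Lambda^2\nu^2Nd)^{1/3}T^{2/3}$ | $M=d$, every such link |
| No excitation, positive slope, $H=2$ | $\Lambda\nu\sqrt{NdT}$ | $M=d$, every such link |
| No excitation, any link, $H\ge3$ | $(R\Lambda^2\nu^2Kd)^{1/3}T^{2/3}$ | fixed $M\le d$, links in Theorem 4(c) |

## 5 Conclusion

Low rollout regret does not require graph discovery. For $H\ge3$, the exponent $2/3$ reflects the cost of observing what the continuation policy would do. A small positive slope affects only a lower-order term, whereas a flat region can make the leading coefficient combinatorial.

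These guarantees are statistical: we do not claim polynomial-time sparse regression or planning. The sharp dependence on $H$, and on budgets outside Table 1, is not determined here.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

Anonymous. Graph-discovering for networked restless multi-armed bandits with nonlinear delayed propagation. Submission to ICLR 2027, 2026.

A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.

K. Balagopalan, H. Qin, K.-S. Jun, C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.

R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 2006.

K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daumé III, J. Langford. Learning to search better than your teacher. *ICML*, 2015.

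K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

K. Jang, C. Zhang, K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.

S. Kalyanakrishnan, A. Tewari, P. Auer, P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

J. Kirschner, T. Lattimore, A. Krause. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR*, 2023.

D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

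A. Sawarni, N. Das, S. Barman, G. Sinha. Generalized linear bandits with limited adaptivity. *NeurIPS*, 2024.

Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

X. Wang, H. Bastani, O. Bastani, Z. Ren. Learning to target with network interference. arXiv:2605.27794, 2026.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Mathematics of Data Science*, 2022.

## A Related Work

**Unknown networks and sparse bandits.** The model, benchmark and excitation condition come from Anonymous (2026). Wang et al. (2026) study unknown linear interference without carryover. In sparse linear bandits, the $\sqrt{NdT}$ rate is due to Abbasi-Yadkori et al. (2012). Hao et al. (2020) and Jang et al. (2022) establish $T^{2/3}$ rates in the data-poor regime. The latter obtain the scaling $d^{2/3}\kappa^{-1/3}$, which Theorem 3 extends to nonlinear dependent observations. Unlike their lower bounds, Theorem 4(a) persists as $T\to\infty$ in fixed dimension.

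**Costly feedback.** The exponent $2/3$ is familiar from paid observations (Seldin et al., 2014) and partial monitoring (Kirschner et al., 2023; Balagopalan et al., 2026). Our certificate is the gap estimate used by Kirschner et al., and our randomization is in the spirit of their information-directed sampling. Leader–challenger comparisons come from Kalyanakrishnan et al. (2012). Random deviations followed by a reference policy appear in Chang et al. (2015). In our setting, a probe has random covariates whose law depends on the unknown graph, and it changes later states.

**Nonlinear prediction.** Propositions 1 and 2 adapt the confidence sets of Russo and Van Roy (2013) and the simulation lemma of Kearns and Singh (2002). Moving link conditioning to lower-order terms follows Faury et al. (2020) and Bakhtiari et al. (2026). Sawarni et al. (2024) also combine unweighted and derivative-weighted designs. Appendix C.6 uses a standard exponential-weights potential (see Zhang, 2022). Hiding a parameter behind a flat link is known from ReLU bandits (Dong et al., 2021). Corollary 1(b) uses the winner-gap argument of Beier and Vöcking (2006).

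## B Notation and Assumptions

### B.1 Notation

Let $\theta_j^\tau=\alpha z_j^\tau+\langle P^\star_{\cdot j},x^\tau\rangle$, and set
$$D=N\log(1+2Tb^2/\beta),\qquad A=H\Lambda^2\beta D,\qquad B=H\Lambda b\Big[\ell+D\Big(1+\frac{\beta}{m^2r_0^2}\Big)\Big].$$
Let $V_h(y;P)$ be the $h$-step value of $\mu$. Let $\bar V_h(y,a,\xi;P)$ be the expectation of $V_h(y';P)$ when the transition from $(y,a)$ uses $z'=\xi+\eta$. A mean vector $\xi$ is admissible if this keeps $z'$ in the exposure domain.

### B.2 Assumptions

**Assumption 1 (Graph stability).** $|Q(y,a;P)-Q(y,a;P')|\le C_H\|P-P'\|_{1,\infty}$ for all $y,a$ and $P,P'\in\mathcal P$.

**Assumption 2 (Exposure sensitivity).** For $1\le h<H$, all $y,a,P$ and all admissible $\xi,\xi'$,
$$|\bar V_h(y,a,\xi;P)-\bar V_h(y,a,\xi';P)|\le\sum_j\lambda_j|\xi_j-\xi'_j|,\qquad\Lambda=\sum_j\lambda_j>0.$$

By Proposition 2, this implies Assumption 1 with $C_H=H\Lambda Lx_{\max}$. It differs from the coupling condition of Anonymous (2026), which is why Theorems 2(a) and 3 are stated without it. It holds in each of the following cases.

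- *Lipschitz primitives.* Suppose $r_j$ is $L_{r,j}$-Lipschitz in exposure, and the local kernel is $L_{{\rm tr},j}$-Lipschitz in total variation. Suppose $\mu$ and the innovation law do not depend on $z$. The Bellman recursion bounds the $h$-step constants by $\lambda_j^{(h)}\le L_{r,j}+RL_{{\rm tr},j}+\gamma\alpha L\lambda_j^{(h-1)}$, with $\lambda_j^{(0)}=0$.
- *Smooth noise.* Suppose the innovations are independent across arms, with absolutely continuous densities $p_j$ and $\|p_j'\|_1<\infty$. A total-variation bound gives $\lambda_j=R\|p_j'\|_1$ for arbitrary kernels, rewards and $\mu$.

**Assumption 3 (Positive slope).** On $\mathcal I$, the link is continuously differentiable and $\sigma'\ge m>0$. We fix $r_0>0$ such that $\sigma'(u)\le2\sigma'(u')$ whenever $|u-u'|\le r_0$. Such an $r_0$ exists by uniform continuity.

**Assumption 4 (Fisher excitation).** The derivative $\sigma'$ is $L'$-Lipschitz on $\mathcal I$. Exploration rounds are predictable, and on each of them
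$$\mathbb E\big[\sigma'(\theta_j^t)^2\langle v,x^t\rangle^2\mid\text{history before }a^t\big]\ge\kappa\|v\|_2^2\tag{5}$$
for all $j$ and $v\in\mathcal K_j=\{v:\|v_{S_j^c}\|_1\le3\|v_{S_j}\|_1\}$, where $S_j=\operatorname{supp}P^\star_{\cdot j}$. This is inequality (17) of Anonymous (2026).

## C Proofs of the Main Theoretical Results

For an adapted sequence $X_k\in[0,1]$ and $l>0$, each of the inequalities
$$\sum_{k\le n}X_k\le2\sum_{k\le n}\mathbb E_{k-1}X_k+l,\qquad \sum_{k\le n}\mathbb E_{k-1}X_k\le2\sum_{k\le n}X_k+2l\tag{6}$$
holds for all $n$ with probability at least $1-e^{-l}$. This follows from $\mathbb Ee^X\le e^{2\mathbb EX}$, $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and Ville's maximal inequality. For the analysis, a probe unfinished at time $T$ is run to completion, so at most $2T$ rounds occur.

### C.1 Proof of Proposition 1

Let $q=\lceil dbT/\nu\rceil$. Round each coordinate of $w\in\mathcal W_j$ down to a multiple of $P_{\max}/q$, obtaining $\bar w$. This defines a net $\mathcal N_j\subset\mathcal W_j$ of size at most $(1+Nq)^d$. Rounding changes $f_j$ by at most $\nu/T$.

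For fixed $\bar w$, write $\bar u_\tau=u_j^\tau(\bar w)$. The process
$$\exp\Big(\sum_{\tau<t}\Big[\frac{\eta_j^{\tau+1}\bar u_\tau}{4\nu^2}-\frac{\bar u_\tau^2}{32\nu^2}\Big]\Big)$$
is a supermartingale. By Ville's inequality and union bounds, with probability at least $1-\delta/4$,
$$2\sum_{\tau<t}\eta_j^{\tau+1}\bar u_\tau\le\tfrac14\sum_{\tau<t}\bar u_\tau^2+8\nu^2\ell,\qquad|\eta_j^{t}|\le\nu\sqrt{2\ell}$$
for all $j$, all $\bar w\in\mathcal N_j$ and all $t\le T$.

For $u_\tau=u_j^\tau(w)$, we have $\bar u_\tau^2\le2u_\tau^2+2\nu^2/T^2$. Hence
$$2\sum_{\tau<t}\eta_j^{\tau+1}u_\tau\le\tfrac12\sum_{\tau<t}u_\tau^2+\nu^2\big(\tfrac12+8\ell+2\sqrt{2\ell}\big)\le\tfrac12\sum_{\tau<t}u_\tau^2+\beta .$$
Expanding the squares gives $\mathcal L_{j,t}(w)-\mathcal L_{j,t}(P^\star_{\cdot j})\ge\frac12\sum_{\tau<t}u_\tau^2-\beta$ for every $w\in\mathcal W_j$. Thus $P^\star_{\cdot j}\in\mathcal C_{j,t}$. For $w\in\mathcal C_{j,t}$ the left side is at most $\beta$, which gives the second claim. ∎

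### C.2 Proof of Proposition 2

Let $Q_h$ denote the $h$-step action value. Let $\xi,\xi^\star$ be the mean next exposures from $(y,a)$ under $P,P^\star$. Then
$$\begin{aligned}Q_h(y,a;P)-Q_h(y,a;P^\star)={}&\gamma\big[\bar V_{h-1}(y,a,\xi;P)-\bar V_{h-1}(y,a,\xi^\star;P)\big]\\&+\gamma\,\mathbb E\big[Q_{h-1}(y',a';P)-Q_{h-1}(y',a';P^\star)\big],\end{aligned}$$
where $y'$ is drawn under $P^\star$ and $a'\sim\mu(y')$. Bound the first bracket by Assumption 2 and iterate. The recursion ends because $Q_1=r$ does not depend on the graph. ∎

### C.3 Proof of a Cumulative Width Bound

**Lemma 1.** *Suppose Assumption 3 and the event of Proposition 1 hold. Take any disjoint blocks $\mathcal B_1,\dots,\mathcal B_n$ of at most $H$ consecutive rounds, starting at $t_1<\dots<t_n<T$. Put*
$$e_{j,k}=\sum_{\tau\in\mathcal B_k}\ \sup_{w\in\mathcal C_{j,t_k}}|u_j^\tau(w)|,\qquad X_k=\sum_j\lambda_je_{j,k}.$$
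*Then $\sum_kX_k\le C(\sqrt{An}+B)$.*

*Proof.* For vectors $\phi^\tau$ with $\|\phi^\tau\|_\infty\le Lx_{\max}$, define
$$\Sigma_k=\frac{\beta}{P_{\max}^2}I+\sum_{k'<k}\sum_{\tau\in\mathcal B_{k'}}\phi^\tau(\phi^\tau)^\top,\qquad q_k=\sum_{\tau\in\mathcal B_k}\|\phi^\tau\|^2_{\Sigma_k^{-1}}.$$
We have $\det\Sigma_{k+1}\ge(1+q_k)\det\Sigma_k$. Bounding the final determinant through its trace gives
$$\sum_k\min\{1,q_k\}\le2\sum_k\log(1+q_k)\le2D.\tag{7}$$

*Most blocks are local.* First take $\phi^\tau=mx^\tau$, and write $\Sigma_k^0,q_k^0$. Call block $k$ *local* if $8\beta q_k^0\le m^2r_0^2$. By (7), at most $2D(1+8\beta/(mr_0)^2)$ blocks are not local. Each has $X_k\le H\Lambda b$, so together they contribute at most $CB$.

Let $k$ be local, $k'\ge k$, $w\in\mathcal C_{j,t_{k'}}$ and $v=w-P^\star_{\cdot j}$. Since $\|v\|_2\le2P_{\max}$ and $m|\langle v,x^\tau\rangle|\le|u_j^\tau(w)|$, Proposition 1 gives $\|v\|^2_{\Sigma_k^0}\le8\beta$. By Cauchy–Schwarz, $|\langle v,x^\tau\rangle|\le r_0$ for $\tau\in\mathcal B_k$. The mean value theorem now yields
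$$\tfrac12\sigma'(\theta_j^\tau)|\langle v,x^\tau\rangle|\le|u_j^\tau(w)|\le2\sigma'(\theta_j^\tau)|\langle v,x^\tau\rangle|,\qquad\tau\in\mathcal B_k.\tag{8}$$

*On local blocks the slope cancels.* Fix $j$. Take $\phi^\tau=\sigma'(\theta_j^\tau)x^\tau$ on local blocks and $\phi^\tau=0$ elsewhere, and write $\Sigma_k^j,q_k^j$. For $w\in\mathcal C_{j,t_k}$, apply the left side of (8) to all earlier local blocks. This gives $\|v\|^2_{\Sigma_k^j}\le4\beta+16\beta$. If $k$ is local, the right side of (8) then gives $e_{j,k}\le\sqrt{80\beta Hq_k^j}$. Since also $e_{j,k}\le Hb$,
$$e_{j,k}\le\sqrt{80\beta H\min\{1,q_k^j\}}+Hb\min\{1,q_k^j\}.$$
By (7), the sum over local blocks is at most $\sqrt{160\beta HDn}+2HbD$. Multiply by $\lambda_j$ and sum over $j$. ∎

### C.4 Proof of Theorem 1

We work on the event of Proposition 1 and use (6) three times with $l=\ell$. The total failure probability is below $\delta$. Sums over $t$ run over decision rounds.

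*Regret is controlled by certificates.* By (1), the leader has regret at most $G_t+\zeta_t$. A probe costs at most $HR$. By (6), there are at most $2\sum_tG_t/(HR)+\ell$ probes. Therefore
$$\mathfrak R_T\le3\sum_tG_t+HR\ell+Z_T.\tag{9}$$

*Certificates are controlled by widths.* We have $\Gamma_t(a^{\rm C},a^{\rm L})\le U_t(a^{\rm C})-U_t(a^{\rm L})+W_t(a^{\rm L})$. Hence (1) gives
$$G_t\le W_t(a^{\rm L})+2\zeta_t\le W_t(a^{\rm W})+3\zeta_t.\tag{10}$$
Rounds with $G_t\le6\zeta_t$ contribute at most $6Z_T$ to $\sum_tG_t$.

On any other round, $G_t\le2W_t(a^{\rm W})$ and $3\zeta_t\le W_t(a^{\rm W})$. Moreover $\Gamma_t(a^{\rm C},a^{\rm L})>0$, so $a^{\rm C}\ne a^{\rm L}$ and $U_t(a^{\rm C})>U_t(a^{\rm L})-W_t(a^{\rm L})$. By optimism, both actions have true value within $W_t(a^{\rm L})+W_t(a^{\rm C})+\zeta_t$ of the optimum. Consequently
$$\operatorname{gap}(y^t)\le2W_t(a^{\rm W})+3\zeta_t\le3W_t(a^{\rm W}).$$
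Among these rounds, those with $W_t(a^{\rm W})\le\epsilon$ thus contribute at most $2\epsilon\,n_T(3\epsilon)$.

*Few probes are wide.* Call a decision round *wide* if $W_t(a^{\rm W})>\epsilon$. Let $n$ be the number of probes started at wide rounds. By (6),
$$\sum_{t\text{ wide}}G_t\le2HR(n+\ell).$$
Take these probes as the blocks of Lemma 1. Given the history at its start, a probe has the law of the rollout in Proposition 2. Hence
$$\epsilon<W_{t_k}(a^{\rm W})\le2\,\mathbb E[X_k\mid\text{start of probe }k].$$
Apply (6) to $X_k/(H\Lambda b)\in[0,1]$, and then Lemma 1:
$$\epsilon n\le4\sum_kX_k+4H\Lambda b\ell\le C(\sqrt{An}+B).$$
It follows that $n\le C(A/\epsilon^2+B/\epsilon)$. Substituting the three contributions into (9) proves (2).

For (3), use $n_T\le T$ and take $\epsilon=\max\{(HRA/T)^{1/3},(HRB/T)^{1/2}\}$. ∎

### C.5 Proof of Corollary 1

(a) When $H=2$, every round is a decision round and $a^t\in\{a^{\rm L},a^{\rm W}\}$. Treat each round as its own block. By (10) and Proposition 2, $G_t\le W_t(a^t)+3\zeta_t\le2X_t+3\zeta_t$. Apply Lemma 1 and (9).

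(b) Define
$$\Psi_i(y)=\max_{a:a_i=1}Q(y,a;P^\star)-\max_{a:a_i=0}Q(y,a;P^\star).$$
The two best actions differ in some coordinate $i$, and for that coordinate $|\Psi_i(y)|=\operatorname{gap}(y)$.

Apart from $r_i$, the exposure $z_i$ enters $Q$ only through the $i$th mean next exposure. By Assumption 2, $\Psi_i-\chi_i$ is therefore $2\alpha L\lambda_i$-Lipschitz in $z_i$. With $s$ and the other exposures fixed, the set $\{z_i:|\Psi_i|\le\epsilon\}$ has diameter at most $2\epsilon/g_0$.

Condition on the past and on $(s_j^t,z_j^t)_{j\ne i}$. Then $z_i^t$ has density at most $\bar p$. A union bound over the values of $s_i^t$, and then over $i$, gives
$$\Pr(\operatorname{gap}(y^t)\le\epsilon\mid\text{past})\le\Upsilon\epsilon,\qquad t\ge1.$$
By (6), $n_T(3\epsilon)\le1+6\Upsilon\epsilon T+\ell$ with probability at least $1-\delta$. Take $\epsilon=(HRA/(\Upsilon T))^{1/4}$ in (2).

(c) Take $\epsilon=\Delta_0/4$ in (2).

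(d) Combine (9) and (10) with $W_t\le C_H\operatorname{diam}_{1,\infty}(\mathcal C_t)$. ∎

### C.6 Proof of Theorem 2

*Specification.* UCP runs one or more regressions, indexed by $j$. Each has a finite candidate set $\Theta_j$ and a weight $\bar\lambda_j$, and receives one observation per probe.

- In (a) there is one regression. The response is the probe's return $\sum_{h<H}\gamma^hr(y_h,a_h)$, predicted by $Q(y_0,a_0;P)$. The candidates form an $R/(C_HT)$-net of $\mathcal P$. Rounding as in C.1 gives $\log|\Theta_1|=\widetilde O(Nd)$. Set $\bar\nu=\bar b=R$ and $\bar\lambda_1=1$.
- In (b) there is one regression per column, with $\Theta_j=\mathcal N_j$. Draw $h$ uniformly from $\{0,\dots,H-2\}$ at the start of the probe. The response is the $j$th exposure at step $h+1$, predicted by $f_j(y_h,a_h;w)$. Set $\bar\nu=\nu$, $\bar b=b$ and $\bar\lambda_j=H\lambda_j$.

A candidate $\vartheta$ is sampled with probability proportional to $\exp(-\mathrm{SSE}(\vartheta)/(4\bar\nu^2))$, where SSE is its sum of squared residuals so far. Put $\bar\Lambda=\sum_j\bar\lambda_j$ and $\bar\ell=\log(20NT/\delta)+\max_j\log|\Theta_j|$.

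Write $u_\vartheta$ for a candidate's prediction minus the true conditional mean. In both versions, the response noise $\eta$ is conditionally $\bar\nu$-sub-Gaussian and $|u_\vartheta|\le\bar b$. Some candidate has $|u_\vartheta|\le\bar\nu/T$ everywhere. Finally, the graph $P$ formed from candidates $(\vartheta_j)$ satisfies
$$|Q(y,a;P)-Q(y,a;P^\star)|\le\sum_j\bar\lambda_j\mathbb E_{y,a}|u_{\vartheta_j}|,\tag{11}$$
where $\mathbb E_{y,a}$ averages over a probe started at $(y,a)$. This is immediate in (a) and follows from Proposition 2 in (b).

*Estimation.* Let $\psi(u)=1-e^{-u^2/(8\bar\nu^2)}$. At decision round $t$, set
$$J_{j,t}=\frac1K\sum_a\mathbb E_\vartheta\mathbb E_{y^t,a}\psi(u_\vartheta),$$
with $\vartheta$ drawn from the current weights. Consider the potential
$$\Phi_j=\frac1{|\Theta_j|}\sum_\vartheta\exp\Big(-\sum_{\text{past probes}}\frac{u_\vartheta^2-2\eta u_\vartheta}{4\bar\nu^2}\Big).$$
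Its summands are proportional to the sampling weights. Averaging over $\eta$ bounds each new factor by $1-\psi(u_\vartheta)$. Thus a decision round multiplies $\Phi_j$ by at most $1-pJ_{j,t}$ in conditional expectation, and $\Phi_j\exp(p\sum_tJ_{j,t})$ is a supermartingale.

With probability at least $1-\delta/10$, all noises satisfy $|\eta|\le\bar\nu\sqrt{2\bar\ell}$. The accurate candidate then gives $-\log\Phi_j\le\log|\Theta_j|+\bar\ell$. Ville's inequality at level $\delta/(20N)$ yields
$$\sum_tJ_{j,t}\le2\bar\ell/p\quad\text{for all }j.\tag{12}$$

*Regret.* Separating the cases $u^2\le8\bar\nu^2$ and $u^2>8\bar\nu^2$ shows that $|u|\le4\bar\nu\sqrt{\psi(u)}+2\bar b\,\psi(u)$. Let $\Xi_t\in[0,R]$ be the sampled graph's largest value error over actions at $y^t$. Use (11), Jensen's inequality, and the fact that a maximum over actions is at most their sum. This gives
$$\mathbb E[\Xi_t\mid\text{past}]\le\sum_j\bar\lambda_j\big(4\bar\nu\sqrt{KJ_{j,t}}+2\bar bKJ_{j,t}\big).$$
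An unprobed round costs at most $2\Xi_t+\zeta_t$. Apply (6) to $\Xi_t/R$ and to the probe indicators, and use (12). With probability at least $1-\delta$,
$$\mathfrak R_T\le C\Big[HR(pT+\bar\ell)+\bar\Lambda\bar\nu\sqrt{KT\bar\ell/p}+\bar\Lambda\bar bK\bar\ell/p\Big]+Z_T.$$
Choose $p=\min\{1,p_*\}$, where
$$p_*=\max\Big\{\Big(\frac{\bar\Lambda^2\bar\nu^2K\bar\ell}{H^2R^2T}\Big)^{1/3},\Big(\frac{\bar\Lambda\bar bK\bar\ell}{HRT}\Big)^{1/2}\Big\}.$$
Then $\mathfrak R_T\le CHR(p_*T+\bar\ell)+Z_T$; when $p_*>1$, this follows from $\mathfrak R_T\le RT$. Substitution gives (b). In (a), the $T^{2/3}$ term dominates when $HK\bar\ell\le T$, and the claim is trivial otherwise. ∎

### C.7 Proof of Theorem 3

Fix $j$ and let $n=n_{\exp}(t)$. Define the seminorm $|v|_t^2=\sum_\tau\sigma'(\theta_j^\tau)^2\langle v,x^\tau\rangle^2$, summing over exploration rounds before $t$.

*Empirical curvature.* Put $Y=2dL^2x_{\max}^2$. For a $2d$-sparse unit vector, each summand is at most $Y$, so we may assume $\kappa\le Y$. Let $\epsilon'=\frac14\sqrt{\kappa/Y}$. For each support, choose an $\epsilon'$-net from among the $2d$-sparse unit vectors of $\mathcal K_j$ supported there. These nets have at most $(3N/\epsilon')^{2d}$ points in total.

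Apply (5) and (6) with $l=2d\log(3N/\epsilon')+\log(2N/\delta)$. With probability at least $1-\delta/2$, every net point of every column satisfies $|v|_t^2\ge\kappa n/2-Yl$. This is at least $\kappa n/4$ once $n\ge4Yl/\kappa$. Passing from a net point to a nearby vector loses at most $\epsilon'\sqrt{nY}$ in the seminorm. Thus
$$|v|_t\ge\tfrac14\sqrt{\kappa n}\,\|v\|_2\quad\text{for all $2d$-sparse }v\in\mathcal K_j.\tag{13}$$

*Monotonicity replaces localization.* Let $v=\widehat P_{\cdot j,t}-P^\star_{\cdot j}$ and suppose $v\ne0$. On the event of Proposition 1, $\|\widehat P_{\cdot j,t}\|_1\le\|P^\star_{\cdot j}\|_1$. Hence $\|v_{S_j^c}\|_1\le\|v_{S_j}\|_1$, and (13) applies to $v$.

Set $\varrho_0=\sqrt\kappa/(8L'x_{\max}^2d)$, $\varrho=\min\{\|v\|_2,\varrho_0\}$ and $v'=\varrho v/\|v\|_2$. Since $\sigma$ is monotone, shrinking $v$ to $v'$ cannot increase any prediction error. Taylor's theorem therefore gives
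$$|u_j^\tau(\widehat P_{\cdot j,t})|\ge\sigma'(\theta_j^\tau)|\langle v',x^\tau\rangle|-L'x_{\max}^2d\,\varrho^2.$$
By the triangle inequality over exploration rounds, Proposition 1 and (13),
$$2\sqrt\beta\ge\tfrac14\sqrt{\kappa n}\,\varrho-\sqrt n\,L'x_{\max}^2d\,\varrho^2\ge\tfrac18\sqrt{\kappa n}\,\varrho .$$
If $n>256\beta/(\kappa\varrho_0^2)$, this forces $\varrho<\varrho_0$. Then $\|v\|_2\le16\sqrt{\beta/(\kappa n)}$, and $\|v\|_1\le\sqrt{2d}\|v\|_2$ proves (4). The two requirements on $n$ define $n_0$.

*Regret.* Exploring for the first $n\ge n_0$ rounds gives
$$\mathfrak R_T\le Rn+32C_HT\sqrt{2d\beta/(\kappa n)}+Z_T.$$
Take $n=n_0+\lceil(C_H^2d\beta T^2/(R^2\kappa))^{1/3}\rceil$. The bound is trivial if $n>T$. ∎

### C.8 Proof of Theorem 4

**The environment.** Let $n=\lfloor(N-1)/2\rfloor\ge32M$. There are $n$ *sources*, one *selector* for each source, and one *target*. Any remaining arm has zero reward. Set $\alpha=0$ and $x=a$.

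A selector's state is its previous action, initially zero. All other arms have a single state. The policy $\mu$ activates exactly the sources whose selectors are in state one. At reachable states there are at most $M$ of these; elsewhere it takes the first $M$.

Innovations are i.i.d. with density $p(\eta)=\nu^{-1}\cos^2(\pi\eta/(2\nu))$ on $[-\nu,\nu]$, so they are centered and $\nu$-sub-Gaussian. Let $c_0=R/(4HM)$ if $H\ge3$, and $c_0=0$ if $H=2$. Rewards are noiseless:

- a source earns $c_0(1-a_i)$;
- a selector earns $\gamma c_0a_i$;
- the target earns $\Lambda$ times $z-\sigma(0)+\nu$ clipped to $[0,3\nu]$.

The span of $r$ is at most $2c_0M+3\Lambda\nu\le R/H$. Values depend on the current exposures only through the target's immediate reward. So Assumption 2 holds with weight $\Lambda$ on the target. Exposures are nonnegative if $\sigma(0)\ge\nu$, and adding a constant to $\sigma$ changes nothing below.

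For a set $S$ of at most $k$ sources, let $P_S$ have an edge of weight $w_0$ from each member of $S$ to the target, and no other edges. Put $\varphi_S(E)=\sigma(w_0|S\cap E|)-\sigma(0)$. We will choose $w_0$ so that $kw_0\le P_{\max}$ and $\varphi_S\le\nu$, which makes the clipping inactive.

Describe an action by its active sources $E$ and the set $F$ of sources whose selectors it activates. In a rollout, $\mu$ activates $F$ at step one and is passive afterward. The selector rewards cancel the discounted cost of that activation. For $H\ge3$,
$$Q(y,a;P_S)=\mathrm{const}(y)-c_0|E|+\gamma\Lambda\varphi_S(E)+\gamma^2\Lambda\varphi_S(F).\tag{14}$$
Thus $F$ affects the value, while only $E$ reveals information about $S$.

**Change of measure.** Consider two such graphs, with trajectory laws $\mathbb P$ and $\mathbb P'$. Suppose their target means differ by at most $\epsilon'\le\nu/2$ on *informative* actions and agree on all others. Let $N_{\rm inf}$ count informative rounds, and let $n_1=\nu^2/(40\epsilon'^2)$. We claim that every event $\mathcal D$ satisfies
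$$\mathbb P'(\mathcal D)\ge\mathbb P(\mathcal D,\ N_{\rm inf}\le n_1)-\tfrac14.\tag{15}$$

Since $\|(\sqrt p)'\|_2^2=\pi^2/(4\nu^2)$, one informative observation has Hellinger affinity at least $1-h$, where $h=\pi^2\epsilon'^2/(8\nu^2)$. Let $\mathbb P''$ use the second graph on the first $\lfloor n_1\rfloor$ informative rounds and the first graph afterward. Backward induction over rounds bounds the affinity of $\mathbb P$ and $\mathbb P''$ below by $(1-h)^{\lfloor n_1\rfloor}\ge1-n_1h$. Their total variation distance is therefore at most $\sqrt{2n_1h}<1/4$. The laws $\mathbb P'$ and $\mathbb P''$ agree on $\{N_{\rm inf}\le n_1\}$, which proves (15).

Below, $\mathcal R$ denotes the learner's worst-case expected regret.

**Part (a).** Let $w_0=\epsilon/\sigma'(0)$, where $\epsilon$ satisfies
$$kw_0\le\min\{r_0,P_{\max}\},\qquad4k\epsilon\le\nu,\qquad4\Lambda\epsilon\le c_0.\tag{16}$$
Each active member of $S$ raises $\varphi_S$ by an amount in $[\epsilon/2,2\epsilon]$. Comparing with the action $(E,F)=(\emptyset,S)$ in (14), the regret of a round is at least
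$$\tfrac12c_0|E|+\tfrac12\gamma^2\Lambda\epsilon\,|S\setminus F|.\tag{17}$$

Draw a uniform $(k-1)$-set $S'$ of sources and a uniform source $i\notin S'$. There are at least $n/2$ choices of $i$. Let $N_i^E$ and $N_i^F$ count the rounds with $i\in E$ and $i\in F$. Take $\epsilon'=2\epsilon$. Under $P_{S'}$ the trajectory is independent of $i$ given $S'$. By (17), the budget and Markov's inequality,
$$\Pr(N_i^E>n_1)\le\frac{4\mathcal R}{c_0nn_1},\qquad\Pr(N_i^F>T/2)\le\frac{4M}n\le\frac18.$$

Suppose $\mathcal R\le c_0nn_1/32$. The graphs $P_{S'}$ and $P_{S'\cup\{i\}}$ have different means only when $i\in E$. By (15), $N_i^F\le T/2$ has probability at least $1/2$ under the second graph, on average over $(S',i)$.

The pair $(S'\cup\{i\},i)$ is a uniform $k$-set together with a uniform member. So the average of $\mathbb E\sum_t|S\setminus F_t|$ over $k$-sets $S$ is at least $kT/4$. Using (17), we conclude in all cases that
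$$\mathcal R\ge\min\Big\{\frac{c_0n\nu^2}{5120\,\epsilon^2},\ \frac{\gamma^2\Lambda\epsilon kT}8\Big\}.$$
Take $\epsilon=(c_0n\nu^2/(\Lambda kT))^{1/3}$. Conditions (16) hold once $T$ exceeds a polynomial in the parameters and their reciprocals. This proves (a).

**Part (b).** Now $Q=\mathrm{const}(y)+\gamma\Lambda\varphi_S(E)$. Under the first two conditions of (16), a round costs at least $\frac12\gamma\Lambda\epsilon|S\setminus E|$. Choose $\epsilon$ so that $n_1=\nu^2/(160\epsilon^2)=16MT/n$, which is at most $T/2$. Under $P_{S'}$, the budget gives $\Pr(N_i^E>n_1)\le1/8$. By (15) and the same averaging, $\mathcal R\ge\gamma\Lambda\epsilon kT/8$. This proves (b).

**Part (c).** For all small $\epsilon>0$, continuity provides $w_0$ with $(k-1)w_0\le u_0<kw_0\le P_{\max}$ and $\sigma(kw_0)-\sigma(0)=\epsilon$. For a $k$-set $S$, we then have $\varphi_S(E)=\epsilon\mathbf 1\{S\subseteq E\}$.

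Assume $\epsilon\le\min\{\nu/2,c_0/\Lambda\}$ and take $\epsilon'=\epsilon$. By (14), a round costs at least $c_0|E|$ under the empty graph. Under $P_S$ it costs at least $\gamma^2\Lambda\epsilon\mathbf 1\{S\not\subseteq F\}$.

Let $J=\binom nk/\binom Mk\ge(n/M)^k\ge\max\{32,(N/(3M))^k\}$. A uniform $k$-set lies inside a given set $E$ of size at most $M$ with probability at most $|E|/(MJ)$. Under the empty graph, averaging over $S$ gives
$$\Pr(N_{\rm inf}>n_1)\le\frac{\mathcal R}{c_0MJn_1},\qquad\Pr\big(|\{t:S\subseteq F_t\}|>T/2\big)\le\frac2J\le\frac18.$$
Applying (15) as before,
$$\mathcal R\ge\min\Big\{\frac{c_0MJ\nu^2}{320\,\epsilon^2},\ \frac{\gamma^2\Lambda\epsilon T}4\Big\}.$$
The choice $\epsilon=(c_0MJ\nu^2/(\Lambda T))^{1/3}$ proves (c).

**Excitation in part (a).** For a uniformly random $M$-subset of the arms,
$$\mathbb E\langle v,a\rangle^2=\frac{M(N-M)}{N(N-1)}\|v\|_2^2+\frac{M(M-1)}{N(N-1)}\Big(\sum_iv_i\Big)^2\ge\frac M{2N}\|v\|_2^2.$$
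So (5) holds at every state with $\kappa=m^2M/(2N)$.

If $P_{\max}\le r_0$, we may take $m=\sigma'(0)/2$ and $L=2\sigma'(0)$. Only two transitions of a rollout depend on the graph, so $C_H=2\Lambda L$ is valid. Then $C_H^2/\kappa=128\Lambda^2N/M$. Since $k=d$ when $M\ge d$, the final claim follows from (a). ∎
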